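# An Exact Secrecy Condition for Distributed Optimization Against Bounded, Strictly Causal Cyber-Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when hidden virtual states allow a network to optimize under false data injection on all links and all updates of the local estimates. The agents share a clock and communicate over sampled links of fixed amplitude. The attacker knows the algorithm, eavesdrops everywhere, and has unlimited computing power. Its injections are strictly causal and bounded, and the bound is unknown. We prove that the best probability of convergence that can be guaranteed equals the mass on which the joint law of the hidden states is singular, across every cut, with respect to the product of the two marginals. This value is the same for every connected undirected graph, every amplitude, and every required accuracy, including exact convergence. If the secrets are finite, injections barely larger than the agents' own signals reduce the probability of exact convergence to about one half or less. In contrast, identifying persistently attacked links needs no secret. The results concern feasibility, and no convergence rate is claimed.

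**Index Terms**—Cyber-attacks, distributed optimization, virtual states, fundamental limits, attack identification

## I. INTRODUCTION

Agents that minimize a sum of private functions must rely on what they receive from their neighbors, so false data injection (FDI) can steer them to a wrong solution. Most defenses assume that part of the system is reliable. They limit the number of adversarial agents [4] or links [5], [6], or use side observations of trustworthiness [7].

The virtual-layer approach [1]–[3] lets the attacker act everywhere and requires only that its injections be bounded. Gusrialdi and Qu [1] couple each local estimate to a virtual state through a gain $\beta$. The estimates approach any prescribed neighborhood of the optimum once $\beta$ is large enough. However, $\beta$ also scales the transmitted signals, and it must be tuned against the attack [1, Remark 4]. Their link identification relies on the gain and the virtual states being hard to learn [1, Remark 5]. That test checks a linear relation among three signals, so an eavesdropper who adds a recorded triple passes it. This raises a basic question. If the agents cannot overpower the attacker, what exactly must be hidden from it?

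Information theory gives partial answers for a single link. An unlimited shared key protects against jamming [8]. Without one, a jammer can imitate the sender [9], although list decoding may remain possible [10]. The closest positive result known to us is due to Ahlswede and Cai [11]. They show that, against a jammer who does not eavesdrop, any i.i.d. dependent pair of sources can replace the key. Authentication from correlated or weak secrets is studied in [12], [13], and learning to impersonate the holder of a finite secret in [14].

This paper answers the question for networks with arbitrarily distributed hidden states, under the assumptions of Section II. The contributions are as follows.

- We give an exact formula $\sigma(\mu)$ for the probability of convergence that can be guaranteed when the hidden states have law $\mu$ (Theorems 1 and 2). The upper bound covers all algorithms.
- In contrast to [1], convergence is exact, the transmitted amplitude is fixed and arbitrary, and the algorithm does not depend on the size of the attack.
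- In contrast to [8], [11], neighbors need not share anything, and no i.i.d. structure is assumed. Convergence can be almost sure even when every $n-1$ of the $n$ hidden states are independent.
- No finite secret ensures exact convergence, even against injections only slightly larger than the agents' signals (Theorem 3). Persistently attacked links can nevertheless be identified without secrets (Proposition 1).

Section II states the problem, Section III contains the algorithm and the proofs, Section IV evaluates the formula in examples, and Section V concludes.

## II. PROBLEM FORMULATION

### A. Notations and Preliminaries

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. A *cut* is a nonempty proper subset $S\subset\mathcal V$. Agent $i$ holds a *hidden state* $Z_i\in\{0,1\}^{\mathbb N}$, which may encode a key, a real parameter, or a sequence of measurements. The law of $Z=(Z_1,\dots,Z_n)$ is $\mu$. We write $Z_A=(Z_i)_{i\in A}$, $\mu_A$ for its law, and $Z_A[\ell]$ for the first $\ell$ digits of each component. Conditional probabilities under $\mu$ are written $p(\cdot\mid\cdot)$ and are set to zero when the condition has probability zero.

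For disjoint $A,B,C\subset\mathcal V$, define
$$\mu_{A\perp B|C}=\mu_C(dz_C)\,\mu(dz_A\mid z_C)\,\mu(dz_B\mid z_C).$$
By the Lebesgue decomposition, there is a $\mu_{A\perp B|C}$-null set $\Omega(A,B|C)$ outside which $\mu_{A\cup B\cup C}$ has a density with respect to $\mu_{A\perp B|C}$. We regard this set as an event concerning $Z$. Up to $\mu$-null sets, it is unique and contains every $\mu_{A\perp B|C}$-null set. Put
$$\Omega_S=\Omega(S,S^c|\emptyset),\qquad \Omega^*=\bigcap_{\text{cuts }S}\Omega_S,\qquad \sigma(\mu)=\mu(\Omega^*).\tag{1}$$
Informally, $\Omega^*$ is the event that the two sides of every cut share infinitely much information.

**Lemma 1.** *The following hold almost surely.*

1. *If $\Omega_S$ occurs, then $\Omega(s,j|C)$ occurs for some $s\in S$, $j\notin S$ and $C\subset\mathcal V\setminus\{s,j\}$.*
2. *On $\Omega(s,j|C)$,*
$$\lim_{\ell\to\infty}\lim_{m\to\infty}\frac{p(Z_j[\ell]\mid Z_s[\ell],Z_C[m])}{p(Z_j[\ell]\mid Z_C[m])}=\infty.$$

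*Proof.* 1) The measures $\mu_{A\perp B\cup B'|C}$ and $\mu_{A\perp B'|B\cup C}$ arise from $\mu_{A\perp B|C}$ and $\mu_{A\cup B\cup C}$, respectively, by appending $z_{B'}$ through the same kernel $\mu(dz_{B'}\mid z_B,z_C)$. Outside $\Omega(A,B|C)$, the second therefore has a density with respect to the first. Hence $\Omega(A,B\cup B'|C)\setminus\Omega(A,B|C)$ is null for the second, and almost surely
$$\Omega(A,B\cup B'|C)\subset\Omega(A,B|C)\cup\Omega(A,B'|B\cup C).$$
Apply this inclusion repeatedly, to both arguments, until they are singletons.

2) By Lévy's martingale convergence theorem, the inner limit is
$$\frac{p(Z_s[\ell],Z_j[\ell]\mid Z_C)}{p(Z_s[\ell]\mid Z_C)\,p(Z_j[\ell]\mid Z_C)}.$$
We use the following standard fact [15, Sec. 4.3.3]. If refining finite partitions generate the $\sigma$-field of probability measures $P$ and $Q$, then $P(\text{cell})/Q(\text{cell})\to\infty$, $P$-almost surely, on every $Q$-null set. Take $P$ to be the conditional law of $(Z_s,Z_j)$ given $Z_C$, and $Q$ the product of its marginals. Almost every section of $\Omega(s,j|C)$ is $Q$-null, which proves the claim. ∎

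For a probability measure $\nu$ on $\mathbb R$, let $\hat\nu(\lambda)=\int e^{\mathrm i\lambda r}\nu(dr)$.

**Lemma 2.** *Let $k\ge1$ be an integer and let $\mathcal A\subset[\beta/2,\beta]$ be finite. There is $\vartheta>0$ such that, for every probability measure $\nu$ on $[-(k+1)\beta,(k+1)\beta]$, at most $L_k=9(k+1)$ points $a\in\mathcal A$ satisfy $|\hat\nu(\pi/2a)|\le\vartheta$.*

*Proof.* The function $\hat\nu$ is entire, with $\hat\nu(0)=1$ and $|\hat\nu(\lambda)|\le e^{(k+1)\beta|\lambda|}$. By Jensen's formula on the circle of radius $e\pi/\beta$, it has at most $e\pi(k+1)<L_k$ zeros in $|\lambda|\le\pi/\beta$.

If no $\vartheta$ existed, the transforms of some sequence of measures would tend to zero at the same $L_k+1$ points $\pi/2a$. The transform of a weak limit point would vanish at all of them, a contradiction. ∎

Note that $L_k$ does not depend on the size of $\mathcal A$.

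### B. Problem Statement

Agent $i$ knows $f_i:\mathbb R^d\to\mathbb R$, and the network must minimize $F=\sum_if_i$.

**Assumption 1.** Each $f_i$ is convex, and $F$ has a unique minimizer $x^*$.

**Assumption 2.** The communication graph is undirected, static, and connected. The agents know $n$, $\mu$ and their own labels, and they share a clock.

Fix an amplitude $\beta>0$. At each time $t=1,2,\dots$, agent $j$ sends $y_{ij}(t)\in[-\beta,\beta]$ to each neighbor $i$, who receives
$$r_{ij}(t)=y_{ij}(t)+\delta_{ij}(t).\tag{2}$$
The local estimates start from fixed values and obey
$$\dot x_i(t)=u_i(t)+\delta_{ui}(t).\tag{3}$$

An *algorithm* is any family of measurable rules for which these trajectories are uniquely defined. Agent $i$ computes $u_i$ and its transmissions from $f_i$, $Z_i$, its own state, the samples received earlier, and private coins. The coins of different agents are independent of each other and of $Z$. As in [1], injections reach an agent's virtual variables only through what that agent measures.

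**Assumption 3.** The attacker knows the algorithm, the graph, $\mu$, the objectives and $x(0)$. It observes all transmissions and all states $x_i$. Each injection at time $t$ is a measurable function of its observations *before* $t$ and of its own independent coins. The supremum $D$ of all $|\delta_{ij}(t)|$ and $\|\delta_{ui}(t)\|$ is almost surely finite.

**Remark 1.** A nonanticipating injection with bounded derivative, as in [1, Assumption 3], is continuous and hence determined by the strict past. Conversely, the attacks constructed below are determined one period ahead, so they can be interpolated with bounded derivative. Strict causality cannot be dropped, since $\delta_{ij}=-y_{ij}$ erases every link.

For $\epsilon\ge0$, the objective is the event
$$W_\epsilon=\Big\{\limsup_{t\to\infty}\|x_i(t)-x^*\|\le\epsilon\ \text{ for all }i\Big\}.\tag{4}$$
The case $\epsilon>0$ is the goal of [1], and $\epsilon=0$ is exact convergence.

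## III. MAIN RESULTS

We prove that, for every graph in Assumption 2, every $\beta>0$ and every $\epsilon\ge0$,
$$\boxed{\ \max_{\text{algorithms}}\ \ \inf_{\text{objectives, attacks}}\ \mathbb P(W_\epsilon)=\sigma(\mu),\ }\tag{5}$$
where the infimum is taken under Assumptions 1 and 3.

The optimal algorithm rests on two ideas. First, a message is encoded as a zero of a characteristic function. The attacker cannot remove this zero and can create only boundedly many others, so it can add false messages but cannot delete true ones. Second, an agent raises an alarm by *withholding* digits of its hidden state and releasing them afterwards. Private randomness against a delayed jammer is used in [16]. Authentication by signals that can be altered in only one direction appears in [13], [17].

The algorithm runs tests $k=1,2,\dots$ on a deterministic schedule. Steps 1–3 describe test $k$.

**Step 1 (blocks).** To send an element of a finite set over a link, label the elements by distinct amplitudes $a\in[\beta/2,\beta]$, and take $\vartheta$ from Lemma 2. For a block of $T\ge\max\{2,\,2^{k+1}n^3\vartheta^{-2}\}$ instants, the sender transmits
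$$y(t)=a\,\zeta(t),\tag{6}$$
where the $\zeta(t)$ are fresh private fair signs. Let $\nu$ be the empirical law of the received samples. The receiver lists all labels $a'$ with $|\hat\nu(\pi/2a')|\le\vartheta$. If there are more than $L_k$, it uses the empty list.

**Step 2 (floods).** Each agent starts with a set containing one pair: its label and a binary string of length at most $m_k$, defined below. In each of $n-1$ rounds, it sends its current set to every neighbor as one message of Step 1. It then merges into its set all the sets it has listed. The messages of round $h$ range over sets of at most $(nL_k)^{h-1}$ pairs. The final sets thus have at most $N_k=(nL_k)^{n-1}$ pairs.

**Step 3 (tests).** Test $k$ concerns a triple $(s,j,C)$ with $s\ne j$ and $C\subset\mathcal V\setminus\{s,j\}$. The tests cycle through all such triples, and one cycle is called a *sweep*. Starting from $m_0=0$, put
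$$K_k=2^{k+nm_{k-1}}N_k^{\,n}.$$
By Lemma 1(2), we can choose $\ell=\ell_k>m_{k-1}$ and then $m=m_k\ge\ell$ such that
$$p_1=p(Z_j[\ell]\mid Z_s[\ell],Z_C[m]),\qquad p_0=p(Z_j[\ell]\mid Z_C[m])$$
satisfy
$$\mu\big(\Omega(s,j|C)\cap\{p_1\le K_k^2p_0\}\big)\le2^{-k}.\tag{7}$$

Each agent is either *calm* or *alarmed*. The test consists of two floods.

- In both floods, every $c\in C$ sends $Z_c[m]$.
- Agent $s$ sends $Z_s[\ell]$ in the first flood only if it is calm. It always does so in the second.
- All other initial strings are empty.

After flood $h\in\{1,2\}$, agent $j$ forms all *candidates* $w=(w_s,w_C)$ whose components have the correct lengths and occur in its set with the correct labels. It computes
$$\Lambda_h=\max_w\ p\big(Z_j[\ell]\ \big|\ Z_s[\ell]=w_s,\ Z_C[m]=w_C\big),$$
with $\max\emptyset=0$. Agent $j$ becomes alarmed if
$$\Lambda_2>K_k\Lambda_1.\tag{8}$$

**Step 4 (bits).** To broadcast a bit, all agents reset to calm, except that the sender is alarmed if its bit is 1. After $n-1$ sweeps, each agent decodes 1 exactly when it is alarmed.

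**Step 5 (optimization).** In epoch $q=1,2,\dots$, each agent broadcasts a table of fixed length, one bit at a time. For each point of $2^{-q}\mathbb Z^d\cap[-q,q]^d$, the table gives $f_i$ rounded to a multiple of $2^{-q}$, or an overflow symbol if $|f_i|>q$. Agent $i$ then sets $\hat x_i$ to a point without overflow that minimizes the sum of the decoded tables. Initially, and when no such point exists, $\hat x_i=0$. With $\xi_i(0)=0$, the update rule is
$$\dot\xi_i=\hat x_i-\xi_i,\qquad u_i=\dot\xi_i-(2+t)(x_i-\xi_i).\tag{9}$$

### A. Analysis of Resilient Distributed Optimization

**Theorem 1.** *Under Assumptions 1–3, Steps 1–5 transmit only signals in $[-\beta,\beta]$. Almost surely on $\Omega^*$, every $x_i(t)$ converges to $x^*$ and every $u_i$ is bounded.*

*Proof.* We first show that true messages survive. In a block with amplitude $a$, put $\lambda=\pi/2a$. Then
$$e^{\mathrm i\lambda r(t)}=\mathrm i\,\zeta(t)\,e^{\mathrm i\lambda\delta(t)}.$$
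By Assumption 3, $\delta(t)$ is fixed before $\zeta(t)$ is drawn. These terms are therefore martingale differences of modulus one, and $\mathbb E|\hat\nu(\lambda)|^2=1/T$.

Test $k$ contains at most $2n^3$ blocks. By Chebyshev's inequality, with probability at least $1-2^{-k}$ the true label meets the threshold $\vartheta$ in all of them. If also $D\le k\beta$, then by Lemma 2 no list is discarded. Both floods then deliver every true pair to every agent.

We next show that false candidates cannot score much higher than true ones. Let $\omega$ collect the coins of the agents and the attacker, so that $\omega$ is independent of $Z$. Everything before test $k$ is a function of $\omega$ and $Z_{\mathcal V}[m_{k-1}]$. The candidates of the second flood are a function of these and of $U=(Z_s[\ell],Z_C[m])$.

Take the union of the candidate sets over the possible values of $Z_{\mathcal V}[m_{k-1}]$. This gives a set determined by $(\omega,U)$, of size at most $2^{nm_{k-1}}N_k^n$. For each $w$ in this set,
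$$\mathbb E\left[\frac{p(Z_j[\ell]\mid w)}{p(Z_j[\ell]\mid U)}\ \middle|\ \omega,U\right]\le\sum_zp(z\mid w)\le1.$$
Markov's inequality and a union bound give
$$\mathbb P(\Lambda_2>K_kp_1)\le2^{-k}.\tag{10}$$
If $s$ is alarmed, the first flood uses no new digits of $Z_s$. The same argument with $U=Z_C[m]$ gives
$$\mathbb P(s\text{ is alarmed and }\Lambda_1>K_kp_0)\le2^{-k}.\tag{11}$$

By the Borel–Cantelli lemma and $D<\infty$, almost surely for all large $k$ the floods succeed and none of the events in (7), (10), (11) occurs. For such $k$:

- If $s$ is calm, then $\Lambda_1\ge p_1$, so $\Lambda_2\le K_kp_1\le K_k\Lambda_1$. No alarm is created.
- If $s$ is alarmed and $\Omega(s,j|C)$ occurs, then $\Lambda_2\ge p_1>K_k^2p_0\ge K_k\Lambda_1$. Agent $j$ is alarmed.

Consequently, every sufficiently late bit 0 is decoded correctly. For a late bit 1, suppose the alarmed agents at the start of a sweep form a cut $S$. On $\Omega^*$, Lemma 1(1) provides a test in that sweep which alarms an agent outside $S$. After $n-1$ sweeps everyone is alarmed. Thus, almost surely on $\Omega^*$, all late tables are decoded correctly.

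Let $x_q$ be a grid point of epoch $q$ nearest to $x^*$. For large $q$ it causes no overflow, so
$$F(\hat x_i)\le F(x_q)+2n2^{-q}\longrightarrow F(x^*).$$
The minimum of $F$ on any sphere around $x^*$ exceeds $F(x^*)$, and by convexity it bounds $F$ from below outside that sphere. Hence $\hat x_i\to x^*$. It follows that $\xi_i\to x^*$ and that $\dot\xi_i$ is bounded.

Finally, by (3) and (9), the function $v=(2+t)\|x_i-\xi_i\|$ satisfies $\dot v\le(2+t)(D-\tfrac34v)$ almost everywhere. So $v\le\max\{v(0),4D/3\}$, which proves that $x_i\to x^*$ and that $u_i$ is bounded. ∎

**Remark 2.** The algorithm needs neither $D$ nor the global topology. The agents in a triple $(s,j,C)$ may be far apart, so the dependence among the hidden states need not match the graph. Only the local feedback gain in (9) grows with time.

### B. Limits of Every Algorithm

The next theorem completes the proof of (5). Its attack adapts the imitation argument of [9], [10] by superimposing copies of the entire network.

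**Theorem 2.** *For every algorithm, every $\epsilon\ge0$ and every $\eta>0$, there are strongly convex quadratic objectives and an attack on the links alone, satisfying Assumption 3, such that $\mathbb P(W_\epsilon)\le\sigma(\mu)+\eta$.*

*Proof.* Let $f_i(x)=\|x-\theta_ie_1\|^2$, where $e_1$ is a unit vector and the $\theta_i$ are independent and uniform on $[0,R]$. The attack will not depend on these parameters. By averaging, it therefore suffices to prove the bound for such random objectives.

The *type* $X_i$ of agent $i$ consists of $Z_i$, $\theta_i$ and its coins. Let $X^1$ be the true vector of types. The attacker draws independent copies $X^2,\dots,X^M$ and simulates the corresponding $M-1$ clones of every agent. It feeds each clone the samples received by its original. On each link, it injects the sum of the transmissions of the sender's clones. This attack is strictly causal, with $D\le(M-1)\beta$.

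Fix a cut $S$ and an agent $j\notin S$. For $m\ge2$, let $\tau_m$ exchange $X_S^1$ and $X_S^m$. Every received sample is a sum over the $M$ versions of its sender. By induction on time, $\tau_m$ changes no received sample, and so it preserves the trajectory $x_j$.

Let $G$ be the event that the $M$ numbers $\sum_{i\in S}\theta_i^m$ are pairwise more than $2n\epsilon$ apart, and put $W=W_\epsilon\cap G$. Different exchanges lead to optima more than $2\epsilon$ apart but to the same $x_j$. Hence the events $\tau_mW$ are disjoint.

Write $Z^m=(a^m,b^m)$ for the split across $S$, and let $Q=\mu_S\otimes\mu_{S^c}$. Let $g$ be a finite density of $\mu$ with respect to $Q$ outside $\Omega_S$, with $g=0$ on $\Omega_S$. Put
$$\Gamma_m=g(a^1,b^1)\,g(a^m,b^m),\qquad E_m=\{0<\Gamma_m\le K\,\Gamma_m\circ\tau_m\}.$$
Let $Q_m$ be the law of all the types when $Z^1$ and $Z^m$ are drawn from $Q$ instead of $\mu$. This law is invariant under $\tau_m$, so
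$$\mathbb P(W\cap E_m)=\int_{W\cap E_m}\Gamma_m\,dQ_m\le K\int_{\tau_mW}\Gamma_m\,dQ_m\le K\,\mathbb P(\tau_mW).$$
With $N=\sum_{m\ge2}\mathbf 1_{E_m}$, disjointness gives $\mathbb E[\mathbf 1_WN]\le K$.

Given $Z^1=z$, the variable $N$ is binomial with $M-1$ trials and success probability $q_K(z)=\mathbb P(E_2\mid Z^1=z)$. This probability is nondecreasing in $K$ and does not depend on $M$ or $R$.

We claim that $B=\{g>0,\ q_K=0\text{ for all }K\}$ is $Q$-null. If $(a,b)\in B$, then for $Q$-almost every $(a',b')$ one of $g(a',b')$, $g(a',b)$, $g(a,b')$ vanishes. Two applications of the Cauchy–Schwarz inequality give
$$Q(B)^4\le\iint\mathbf 1_B(a,b)\,\mathbf 1_B(a',b')\,\mathbf 1_B(a',b)\,\mathbf 1_B(a,b')\,dQ\,dQ=0.$$

Therefore
$$\mathbb P(W_\epsilon,\ Z^1\notin\Omega_S)\le\mu(g>0,\ q_K=0)+\mathbb P\big(q_K(Z^1)>0,\ N<\sqrt M\big)+\frac K{\sqrt M}+\mathbb P(G^c).$$
The first term is small for large $K$, by the claim. The next two are then small for large $M$, and the last is then small for large $R$. Choose $K,M,R$ so that the total is below $2^{-n}\eta$ for every cut. Summing over the cuts gives $\mathbb P(W_\epsilon)\le\mu(\Omega^*)+\eta$. ∎

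This attack may need a very large amplitude. The following one does not, because it learns the hidden states as the agents use them. Impersonation by sampling from a posterior law is the idea of [14]. Here the impersonation must also last forever and have bounded amplitude.

**Theorem 3.** *Let $S$ be a cut, $\sigma_S=\mu(\Omega_S)$, $M\ge2$ an integer, and $\rho,\eta>0$. For every algorithm, there are strongly convex quadratic objectives and an attack satisfying Assumption 3, acting only on the links leaving $S$, such that $D\le(M-1)\beta+\rho$ and*
$$\mathbb P(W_0)\le\sigma_S+\frac{1-\sigma_S}{M}+\eta.$$

*Proof.* Give one agent in $S$ the objective $\|x-\theta e_1\|^2$, with $\theta$ uniform on $[0,1]$. Give all other agents $\|x\|^2$. Then $x^*=\theta e_1/n$, and it again suffices to bound the average over $\theta$.

Let $X$ consist of $\theta$, $Z_S$ and the coins of $S$. Let $Y$ consist of $Z_{S^c}$ and the coins of $S^c$. The vector sent out of $S$ at time $t$ is $\Phi_t(X)$, where the map $\Phi_t$ is determined by the samples that entered $S$ before $t$.

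Take $Q$ and $g$ as in the previous proof, and let $\mathbb Q$ be the law of the experiment when $Z\sim Q$. Choose $\ell$ such that $\tilde g=\mathbb E_{\mathbb Q}[g\mid Z_{\mathcal V}[\ell]]$ is within $\eta/2$ of $g$ in $L^1(Q)$. For any attack,
$$\mathbb P(W_0)\le\sigma_S+\eta/2+\mathbb E_{\mathbb Q}[\tilde g\,\mathbf 1_{W_0}],\qquad \mathbb E_{\mathbb Q}\,\tilde g=1-\sigma_S.\tag{12}$$
Regard $\tilde g$ as the entry indexed by $Z_S[\ell]$ of a finite vector $h(Y)$. Choose $H>0$ with $\|h(Y)\|\le H$, and put $\gamma=\eta/(2H)$.

*The attack.* Set $X^1=X$. The attacker keeps clones $X^2,\dots,X^M$ and makes $S^c$ receive $\sum_{m=1}^Mw^m(t)$, where
$$w^m(t)=\Phi_t(X^m)+U^m(t).$$
The entries of the $U^m(t)$ are independent and uniform on $[-\rho/M,\rho/M]$. The injection $U^1(t)+\sum_{m\ge2}w^m(t)$ is strictly causal and obeys the stated bound.

The clones are redrawn at times $0=T_0<T_1<\cdots$. After $T_k$, *record $m$* consists of $w^1$ up to time $T_k$, followed by $w^m$. Let $\alpha_t^m$ be the prior law of $X$, conditioned on $\Phi_\tau(X)$ being entrywise within $\rho/M$ of record $m$ for all $\tau\le t$. In this conditioning, the maps $\Phi_\tau$ are held fixed. Let $\pi_t^m$ be the probability vector of $Z_S[\ell]$ under $\alpha_t^m$.

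At time $T_k$, the clones are drawn independently from $\alpha^1_{T_k}$. The time $T_{k+1}$ is the first $t>T_k$ at which
$$\|\pi_t^m-\pi^1_{T_k}\|>\gamma\quad\text{for some }m\in\{1,\dots,M\}.$$
If a conditioning event has probability zero, the attacker stops injecting.

*Two properties.* From now on we work under $\mathbb Q$. Let $\mathcal F_t$ be generated by $Y$ and all $w^m(\tau)$ with $\tau\le t$.

(a) Given $\mathcal F_t$, the current $X^1,\dots,X^M$ are independent, with laws $\alpha_t^m$. This holds at $t=0$ because $X$ and $Y$ are independent. Bayes' rule preserves it, since $\Phi_t$ is $\mathcal F_{t-1}$-measurable and the noises are uniform. The normalizing constants are almost surely positive. Redrawing also preserves it.

(b) Given $\mathcal F_{T_k}$ with $T_k<\infty$, the indices $m$ are exchangeable until the next redraw. Indeed, the $X^m$ are i.i.d., the side $S^c$ sees only a sum, and the stopping rule is symmetric.

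*The attacker redraws finitely often.* By (a), $\pi_t^1$ is a bounded martingale. By (b), index 1 triggers at least a fraction $1/M$ of the probability of each redraw. Hence
$$\mathbb Q(T_{k+1}<\infty)\le M\gamma^{-2}\,\mathbb E_{\mathbb Q}\|\pi^1_{T_{k+1}}-\pi^1_{T_k}\|^2.$$
By orthogonality of martingale increments, the sum over $k$ is at most $M\gamma^{-2}$. Thus the events $E_k=\{T_k<\infty=T_{k+1}\}$ partition the space up to a null set.

*At most one record explains the limit.* Fix $j\notin S$. On $E_k$, let $\theta^m$ be the parameter contained in the final $X^m$. Define $V^m\in\mathcal F_\infty$ as the event that
$$\mathbb Q\big(x_j(t)\to\theta^me_1/n\ \big|\ \mathcal F_\infty\big)>0.$$
Then $W_0\subset V^1$ almost surely. Letting $t\to\infty$ in (a) shows that, on $E_k$, the $\theta^m$ are independent given $\mathcal F_\infty$. They are also almost surely distinct, since $\theta$ has a density under $\alpha^1_{T_k}$. The trajectory $x_j$ is $\mathcal F_\infty$-measurable, so the events $V^m\cap E_k$ are almost surely disjoint.

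On $E_k$, we have $\mathbb E_{\mathbb Q}[\tilde g\mid\mathcal F_\infty]=\langle\pi^1_\infty,h(Y)\rangle$. This differs from $c_k=\langle\pi^1_{T_k},h(Y)\rangle$ by at most $\gamma H$. Using (b) and disjointness,
$$\mathbb E_{\mathbb Q}[\tilde g\,\mathbf 1_{V^1\cap E_k}]\le\mathbb E_{\mathbb Q}[(c_k+\gamma H)\mathbf 1_{V^1\cap E_k}]\le\frac1M\mathbb E_{\mathbb Q}[(c_k+\gamma H)\mathbf 1_{E_k}]\le\frac1M\mathbb E_{\mathbb Q}[(\tilde g+\eta)\mathbf 1_{E_k}].$$
Summing over $k$ and substituting in (12) completes the proof. ∎

**Remark 3.** Both theorems allow the attacker unlimited computation. They do not exclude finite keys against computationally limited attackers, or when a positive accuracy and an attack bound are both fixed in advance.

### C. Distributed Attack Identification on the Communication Links

The signals (6) also give a real-time test. As in [1], the links are taken to be noiseless apart from the attack. At each instant $t$ that is not the first of its block, agent $i$ flags the link from $j$ if
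$$|r_{ij}(t)|\ne|r_{ij}(t-1)|.\tag{13}$$
This is a form of private watermarking [18], in which the receiver need not know the watermark.

**Proposition 1.** *Consider any strictly causal attacker, possibly unbounded and possibly knowing $Z$.*

1. *A flag at time $t$ implies $\delta_{ij}(t-1)\ne0$ or $\delta_{ij}(t)\ne0$.*
2. *Given the past, each nonzero injection $\delta_{ij}(t)$ is followed by a flag at $t$ or $t+1$ with probability at least $1/4$.*

*Hence, almost surely, a link is flagged infinitely often if and only if infinitely many of its samples are attacked.*

*Proof.* Without injections, both sides of (13) equal the block amplitude $a>0$. This gives 1).

If $\delta\ne0$, then $|\delta+a|\ne|\delta-a|$. When $t$ is not first in its block, at least one of the two equally likely signs therefore raises a flag. When $t$ is first, $|r_{ij}(t)|\ne a$ with probability at least $1/2$. In that case, at time $t+1$, a zero injection is flagged surely and a nonzero one with probability at least $1/2$. This gives 2).

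The final claim follows from the conditional Borel–Cantelli lemma, applied separately to even and odd times. ∎

## IV. ILLUSTRATIVE EXAMPLES

**Example 1 (a secret gain).** Suppose all agents hold the same random real number, as suggested by [1, Remark 5]. Across each cut, the diagonal minus the atoms is null for the product law, while the atoms are not. So $\sigma(\mu)$ is the nonatomic mass of the number's distribution. A continuously distributed gain known exactly gives $\sigma=1$. A gain stored with finite precision gives $\sigma=0$. If the agents know the gain only up to independent additive errors with densities, their joint law has a Lebesgue density, and again $\sigma=0$.

**Example 2 (finite keys and private signals).** Suppose some $Z_i$ takes countably many values or is independent of the other hidden states. Then $\mu(\Omega_{\{i\}})=0$. By Theorem 3 with $M=2$, injections of amplitude $\beta+\rho$ on that agent's outgoing links force $\mathbb P(W_0)\le\frac12+\eta$, whatever the key length.

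**Example 3 (measurements without a common key).** Suppose the successive digit vectors of $Z$ are i.i.d. If their law factorizes across some cut, then $\sigma=0$. Otherwise, the strong law of large numbers gives $\sigma=1$. For instance, let each digit vector be uniform among the vectors of even parity. Any $n-1$ hidden states are then independent, yet the network converges almost surely under every attack in Assumption 3. The digits may be acquired over time, since test $k$ can wait until $m_k$ of them are available.

**Example 4 (fading correlation).** Let $n=2$, and let the $t$-th digits be fair bits with correlation $c_t\in[0,\frac12]$, independently over $t$. Their Hellinger affinity with the product law is
$$\tfrac12\big(\sqrt{1+c_t}+\sqrt{1-c_t}\big)=1-\Theta(c_t^2).$$
By Kakutani's theorem [15, Sec. 4.3.3], the two infinite products are singular if the product of the affinities is zero, and equivalent otherwise. Hence $\sigma=1$ if $\sum_tc_t^2=\infty$, and $\sigma=0$ otherwise.

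## V. CONCLUSION AND FUTURE WORK

For synchronized agents with sampled links of fixed amplitude, the protection that a hidden layer gives against all bounded, strictly causal injections is exactly $\sigma(\mu)$. Almost sure convergence can be guaranteed if and only if the hidden states are singularly dependent across every cut. Identifying persistently attacked links requires no secret.

The algorithm that attains the bound is not efficient. Optimal convergence rates remain open, as does the case of an attacker with its own stream of measurements correlated with the hidden states.
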